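# Batch Noise Makes the Sparsity of Hard Thresholding Linear in the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard thresholding with exact gradients needs order $\kappa^2k^*$ coordinates to match the best $k^*$-sparse vector, where $\kappa$ is the restricted condition number. The SCSG-HT method replaces the exact gradient by a batch estimate. We ask whether the resulting error can reduce the number of coordinates needed, and prove that it can. For high-dimensional Gaussian least squares with bounded signal-to-noise ratio, SCSG-HT with small steps and doubling batches needs only $O(\kappa k^*)$ coordinates and polynomially many samples. The algorithm uses no regularizer or shrinkage, and it may threshold after every single sample. The same algorithm provably fails when its batch gradient is made exact, and the order $\kappa k^*$ is tight for it. The noise works by keeping bad supports from forming. We show that it does not free the iterate from one.

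## Introduction

This paper studies the sparsity-constrained least squares problem

$$\min_{x\in\mathbb R^d} f(x):=E[f_z(x)]\quad\text{subject to}\quad\|x\|_0\le k,\qquad f_z(x)=\tfrac12(\langle a_z,x\rangle-y_z)^2. \tag{1}$$

Such problems are NP-hard (Natarajan 1995). The usual goal is therefore to match the best $k^*$-sparse vector $x^*$ with some $k>k^*$.

Hard thresholding (HT) methods iterate $x\leftarrow\mathcal H_k(x-\eta v)$, where $v$ estimates the gradient and $\mathcal H_k$ keeps the $k$ entries of largest magnitude. With exact gradients, $k=O(\kappa^2k^*)$ suffices (Jain, Tewari, and Kar 2014), and this is tight (Axiotis and Sviridenko 2022). The known ways to reach $O(\kappa k^*)$ change the operator or regularize the objective.

Liang et al. (2020) introduced SCSG-HT, a variance-reduced method whose reference gradient, or *anchor*, is computed on a batch. Their analysis treats the anchor's error as a cost. In one experiment, however, the method finds a better solution than its exact-anchor counterpart, and they suggest that the error helps it leave bad local minima. This leads to our question: *can an inexact anchor lower the sparsity that hard thresholding needs?*

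**Table 1:** Sparsity requirements, up to constants. Earlier upper bounds cover general restricted strongly convex losses. Ours covers the setting of Theorem 1 with bounded $f(0)/f(x^*)$.

| Algorithm | Reference | Plain HT step | $k/k^*$ |
|---|---|---|---|
| GD-HT | Jain, Tewari, and Kar 2014 | Yes | $\kappa^2$, tight |
| SVRG-HT | Li et al. 2016 | Yes | $\kappa^2$ |
| HSG-HT | Zhou, Yuan, and Feng 2018 | Yes | $\kappa^2$ |
| SCSG-HT | Liang et al. 2020 | Yes | $\kappa^2$ or more |
| Reciprocal thresholding | Liu and Barber 2020 | No | $\kappa$ |
| Regularized IHT | Axiotis and Sviridenko 2022 | No | $\kappa$ |
| SCSG-HT | This paper | Yes | $\kappa$, tight |

The **main contributions** are these.

- SCSG-HT attains sparsity $O(\kappa k^*)$, with no factor depending on the accuracy or the dimension (Theorem 1). To our knowledge, this is the first proof that sampling noise takes plain hard thresholding below $\kappa^2$.
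- The noise is essential. With an exact anchor and everything else unchanged, the method fails. It also fails with the noisy anchor when started in a bad local minimum, so in our regime the benefit does not come from escaping (Theorem 2).
- The linear dependence on $\kappa$ is necessary for this algorithm (Theorem 3).

## Related Work

**Stochastic HT methods** (Li et al. 2016; Zhou, Yuan, and Feng 2018; Liang et al. 2020) are analyzed by showing that gradient descent contracts faster than $\mathcal H_k$ expands. Noise can only worsen such bounds. Moeller et al. (2018) study added noise in HT experimentally. Zhou and Lin (2026) observe that small steps can keep coordinates out of the support, and respond by thresholding less often.

**Methods with sparsity linear in $\kappa$** use partial shrinkage (Liu and Barber 2020) or adaptive regularization (Axiotis and Sviridenko 2021; 2022). For general least squares, sparsity $O(\kappa^{1-\delta}k^*)$ is unattainable in polynomial time under a Small-Set Expansion hypothesis (Lin, Mirrokni, and Woodruff 2026).

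**Greedy methods** supply several ideas that we use. Admitting coordinates whose gradient exceeds a threshold is the rule of stagewise pursuit (Donoho et al. 2012). Charging admitted coordinates to the decrease of $f$ follows Shalev-Shwartz, Srebro, and Zhang (2010). Treating the entries of $x^*$ scale by scale is in the spirit of Zhang (2011). Our hard instances use decoy features, as in Foster, Karloff, and Thaler (2015).

**Noise as a regularizer** is known to promote sparsity in quadratically parametrized models (HaoChen et al. 2021; Pillaud-Vivien, Reygner, and Flammarion 2022). Our mechanism is closer to pseudovariables (Wu, Boos, and Stefanski 2007), where irrelevant features calibrate a selection rule. Here the calibration arises from the dynamics of $\mathcal H_k$.

## Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $(t)_+=\max\{t,0\}$. Let $x^*$ minimize $f$ over $k^*$-sparse vectors, where $1\le k^*\le k$. Put $f^*=f(x^*)$, $g(x)=\nabla f(x)$ and $g^*=g(x^*)$. The average of $f_z$ over a batch $I$ is $f_I$.

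An incremental first-order oracle (IFO) call evaluates one $\nabla f_z$ at one point. Every batch consists of fresh independent samples. This is the large-sample regime of SCSG-HT: a run that draws $M$ indices from $n$ independent samples repeats one with probability at most $M^2/n$.

We write $N\sim\mathrm{Geom}(p)$ if $\Pr(N\ge t)=p^t$ for $t=0,1,\dots$. We use standard Gaussian and sub-exponential tail bounds, and Slepian's inequality (Vershynin 2018). The latter says that raising the covariances of a centered Gaussian vector, at fixed variances, makes its maximum stochastically smaller.

## The SCSG-HT Method with Doubling Batches

Algorithm 1 is SCSG-HT with a particular parameter schedule. Growing batches have been used before to reduce variance (Lei et al. 2017; Zhou, Yuan, and Feng 2018). The constant $\rho$ is defined in Assumption 1.

**Algorithm 1** SCSG-HT with doubling batches

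**Require:** accuracy $\epsilon\in(0,1]$, parameter $\theta>0$, initial point $x$ (by default $0$).

Set $S=\lceil\log_2(2/\epsilon)\rceil$ and $J=\lceil\theta^{-1/2}\rceil\lceil\theta^{-2/3}\rceil$. In stage $s=0,\dots,S$, set $B=B_s=2^s\lceil2000k^*\log d/\rho\rceil$, choose any divisor $b$ of $B$, set $\eta=\theta b/B$, and run $J$ epochs as follows.

1. Set $\tilde x=x$ and $\tilde\mu=\nabla f_I(\tilde x)$ for a batch $I$ of size $B$.
2. Draw $N\sim\mathrm{Geom}(B/(B+b))$ (Option I), or set $N=B/b$ (Option II).
3. Repeat $N$ times: draw a mini-batch $I'$ of size $b$ and set
$$v=\nabla f_{I'}(x)-\nabla f_{I'}(\tilde x)+\tilde\mu,\qquad x\leftarrow\mathcal H_k(x-\eta v).$$

**Return** the last iterate $\hat x$.

The choice $b=1$ is allowed. A fixed ratio $B/b$ gives a constant step size. Option II with $b=B$ is ordinary mini-batch HT.

The mechanism is as follows. In high dimension, the largest entries of the anchor's error lie on irrelevant features, and they far exceed the error on the few relevant ones. These irrelevant features fill the spare places in the support as *placeholders*. A relevant feature can enter only if its gradient beats their noise. A placeholder soon returns to zero, so its place is offered again. Thus $\mathcal H_k$ acts as a threshold on the gradient, and doubling $B$ lowers that threshold.

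## Theoretical Analysis

**Assumption 1.** *The pair $(a_z,y_z)$ is centered and jointly Gaussian, and $\min_{x\in\mathbb R^d}f(x)>0$. The covariance $\Sigma$ of $a_z$ satisfies:*

*(i) $\rho\|u\|^2\le u^\top\Sigma u\le L\|u\|^2$ whenever $\|u\|_0\le2k+k^*$, with $\kappa=L/\rho$;*

*(ii) $\Sigma_{ii}=1$ for all $i$, and $|\Sigma_{il}|\le\nu<1$ for $i\ne l$.*

The unconstrained minimizer of $f$ need not be sparse.

**Theorem 1.** *There is an absolute constant $C_0$, and for each $\nu<1$ there are $C,c>0$, such that the following holds. Suppose Assumption 1 holds, and*

$$\|\Sigma\|\le d^c,\qquad d^{-c}\le\theta\le P^{-C},\qquad\text{where }P=k+\kappa+\log\frac d\epsilon+\frac{\|g^*\|^2}{\epsilon f^*}. \tag{2}$$

*If $k\ge C_0\,\kappa k^*\log(2f(0)/f^*)$, then with probability at least $1-\theta^{1/8}$, Algorithm 1 with either option returns $\hat x$ satisfying*

$$f(\hat x)\le(1+\epsilon)f^*.$$

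**Remark 1.** Condition (2) can be met whenever $P$ and $\|\Sigma\|$ are $d^{o(1)}$ and $d$ is large. It can also be enforced by appending polynomially many independent standard Gaussian features. This preserves Assumption 1, and deleting those features from $\hat x$ cannot increase $f$. The exponents $C$ and $1/c$ given by our proof are large. The theorem improves the sparsity of hard thresholding, and we claim no improvement in running time.

An epoch costs $3B$ IFO calls in expectation, which gives the first corollary.

**Corollary 1.1.** *The expected number of IFO calls is $O(\theta^{-7/6}k^*\log d/(\rho\epsilon))$. If $g^*=0$ and $\theta=P^{-C}$, this is $\mathrm{poly}(k,\log(d/\epsilon))/\epsilon$, and on success $\|\hat x-x^*\|^2\le2\epsilon f^*/\rho$.*

Adding independent $N(0,2f(0))$ noise to the labels raises $f$ by the constant $f(0)$. The ratio $f(0)/f^*$ then becomes at most $2$, so the logarithm disappears.

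**Corollary 1.2.** *With this added noise, and with (2) holding for the modified problem, $k\ge2C_0\kappa k^*$ gives $f(\hat x)\le f^*+2\epsilon f(0)$ with probability at least $1-\theta^{1/8}$. This includes noiseless problems.*

The instances in the next two theorems satisfy Assumption 1 with $L=2$ and $\nu=1/2$. They have $\|\Sigma\|\le2$, $g^*=0$ and $f(0)=2f^*$. Statements about Algorithm 1 assume (2) and hold with probability at least $1-\theta^{1/8}$.

**Theorem 2.** *Let $\rho\le1/4$, let $k^*\ge6$ be even, and let $k\ge k^*$ and $d\ge k+k^*$. There is an instance on which each of the following methods has $f\ge\frac76f^*$ at every iterate:*

*(i) exact-gradient HT from $0$, with step sizes in $(0,\eta]$, provided $\eta\le1/L$ and $k\le k^*/(10\eta\rho)^2$;*

*(ii) Algorithm 1 from $0$, with $\tilde\mu$ replaced by $\nabla f(\tilde x)$;*

*(iii) Algorithm 1 itself, started at a certain $k$-sparse point $\bar x$.*

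Part (i) covers all steps up to $1/L$ when $k\le\kappa^2k^*/100$. On the same instance, Theorem 1 gives success from $0$ once $k\ge2C_0\kappa k^*$.

**Remark 2.** By part (i), no fixed $k$ suffices for all small $\eta$ when gradients are exact. Theorem 1 of Liang et al. (2020), taken with $n=B=b=1$, asserts otherwise, so its sparsity condition must also involve $\eta$. We do not use that theorem.

**Theorem 3.** *Let $3\le k^*\le k\le\kappa k^*/288$ and $d\ge k+k^*$. There is an instance on which every iterate of Algorithm 1 from $0$ has $f\ge\frac53f^*$.*

## Proofs for the Convergence Analysis

We write $O^*(X)$ for a quantity whose absolute value, or sup norm, is at most $P^aX$ for an absolute constant $a$. The notation $\Omega^*$ is analogous. Since $\rho\le1\le L$, the quantities $k$, $L$, $1/\rho$, $S$, $\log B_S$ and $\log(1/\theta)$ are all $O^*(1)$.

We fix $c$ small and then $C$ large. This makes $d$ large, and makes each term $O^*(\theta^\delta)$ below smaller than $\theta^{\delta'}$ for a prescribed $\delta'<\delta$. There are at most $\theta^{-2}\le d^{2c}$ epochs.

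In stage $s$, define

$$q=q_s=\frac{B_s}{2\log d},\qquad\lambda(x)=\sqrt{\frac{2f(x)}q},\qquad U(x)=q\log\frac{f(x)}{f^*}.$$

Here $1000k^*/\rho\le q_0\le1001k^*/\rho$. The quantity $\lambda$ will be the entry threshold.

Call $i$ and $l$ *neighbors* if $|\Sigma_{il}|>\theta$, so that each coordinate is its own neighbor. Call them *close* if they have a common neighbor. Since $\sum_l\Sigma_{il}^2\le\|\Sigma\|$, each coordinate has at most $d^{3c}$ neighbors. Put

$$V=\mathrm{supp}(x^*)\cup\{i:|g_i^*|>\theta\sqrt{\epsilon f^*}\}.$$

In each epoch, let $W$ be the set of coordinates close to some element of $V\cup\mathrm{supp}(\tilde x)$. Then $|V|\le k^*+P\theta^{-2}$ and $|W|\le d^{9c}$. Finally, set $\gamma=(1-\nu)/100$.

### The Batch Noise

**Lemma 4.** *Conditionally on the past, the anchor can be written as*

$$\tilde\mu=\alpha\,g(\tilde x)+\sqrt\chi\,\lambda(\tilde x)Z,\qquad\alpha=\chi-\xi\sqrt{\chi/B}. \tag{3}$$

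*Here $B\chi\sim\chi^2_B$, and each of $\xi\sim N(0,1)$ and $Z\sim N(0,\Sigma/(2\log d))$ is independent of $\chi$. With conditional probability at least $1-d^{-5c}$:*

*(a) $|\alpha-1|\le0.01$, $|\chi-1|\le0.01$ and $\|Z\|_\infty\le1.1$;*

*(b) $|Z_i|\le0.01$ for all $i\in W$;*

*(c) at least $2k$ coordinates have $|Z_i|\ge1-\gamma$;*

*(d) no two distinct close coordinates both have $|Z_i|\ge1-2\gamma$.*

*Proof.* Write $g=g(\tilde x)$ and $R^2=2f(\tilde x)$. The residual $r_z=\langle a_z,\tilde x\rangle-y_z$ is $N(0,R^2)$. Also $a_z=gr_z/R^2+a_z^\perp$, where $a_z^\perp\sim N(0,\Sigma-gg^\top/R^2)$ is independent of $r_z$. With $\chi=\sum_z r_z^2/(BR^2)$, this gives

$$\tilde\mu=\chi g+R\sqrt{\chi/B}\,G^\perp,$$

where $G^\perp$ has the law of $a_z^\perp$ and is independent of $\chi$. Take an independent $\xi$ and set $Z=(G^\perp+\xi g/R)/\sqrt{2\log d}$. This proves (3).

Parts (a) and (b) follow from $B\ge\log d$, the bound $\Pr(|Z_i|>t)\le2d^{-t^2}$, and $|W|\le d^{9c}$.

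For (d), a violating pair has $|Z_i\pm Z_l|\ge2(1-2\gamma)$ for some sign. This has probability at most $4d^{-2(1-2\gamma)^2/(1+\nu)}\le4d^{-1-46\gamma}$. There are at most $d^{1+6c}$ close pairs.

For (c), greedily choose at least $d^{1-3c}$ coordinates, no two of them neighbors. Split them into $2k$ groups of size at least $d^{1-5c}$. By Slepian's inequality, the maximum of $Z$ on a group stochastically dominates $\sqrt\theta\,Y_0+\sqrt{1-\theta}\max_iY_i$, with independent $Y_i\sim N(0,1/(2\log d))$. Except with probability $1/d+\exp(-d^{\gamma/2-5c})$, we have $\sqrt\theta\,Y_0\ge-\gamma/4$ and $\max_iY_i\ge1-\gamma/2$. The sum is then at least $1-\gamma$. A union bound over the groups finishes the proof. ∎

We say that a step lasts *time* $\eta$. Divide each stage into $\lceil\theta^{-1/2}\rceil$ *blocks* of $\lceil\theta^{-2/3}\rceil$ epochs, and put $h=\theta^{1/3}$. Group the blocks of a stage consecutively into *windows*, each a shortest run lasting at least $\log(1/\theta)$. Leftover blocks belong to no window.

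Consider a window with steps $0,\dots,T-1$. Let $e^{(j)}=\tilde\mu-g(\tilde x)$ in its $j$th epoch. For a coordinate $p$, define

$$M_m=\sum_{j\le m}w_je_p^{(j)},\qquad w_j=\eta\sum_{t\in\text{epoch }j}(1-\eta)^{T-1-t}.$$

**Lemma 5.** *From any $k$-sparse initial point, the following events hold together with probability at least $1-\theta^{1/8}/2$.*

*(E1) With $\ell=\lceil10\log d\rceil$, every epoch lasts at most $\ell\theta$, and among any $\ell$ consecutive epochs one lasts at least $\theta$.*

*(E2) Parts (a)–(d) of Lemma 4 hold in every epoch.*

*(E3) Over every run of consecutive epochs in a block, $\sum_j\eta N_j(\alpha_j-1)$ and $\sum_j\eta N_j\sqrt{\chi_j}Z^{(j)}$ are $O^*(h^2)$.*

*(E4) At every step, $v-\tilde\mu=O^*(\|x-\tilde x\|)$.*

*(E5) Suppose a window starts at $x$, and $\lambda(\tilde x)/\lambda(x)\in[1/2,2]$ in all its epochs. Then for every $p\in\mathrm{supp}(x)$, both $\max_mM_m$ and $\max_m(-M_m)$ exceed $\theta^{0.95}\lambda(x)$.*

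*Proof.* (E1) is immediate for Option II. For Option I, it follows from $\Pr(N\ge B/b)\in[1/e,1/2]$ and memorylessness.

The epoch lengths are independent of the samples, so condition on lengths satisfying (E1). Each block then lasts between $\Omega^*(h)$ and $O^*(h)$. The number of windows in a stage is between $\Omega^*(\theta^{-1/6})$ and $O^*(\theta^{-1/6})$.

(E2) is a union bound. Each scalar sum in (E3) has at most $\lceil\theta^{-2/3}\rceil$ independent centered terms of sub-exponential norm $O^*(\theta)$, so Bernstein's inequality applies.

For (E4), coordinate $i$ of $v-\tilde\mu$ is an average of products $a_{z,i}\langle a_z,x-\tilde x\rangle$. These have conditional sub-exponential norm $O(\sqrt L\|x-\tilde x\|)$, and the logarithm of the number of step–coordinate pairs is $O^*(1)$. Altogether, (E1)–(E4) fail with probability at most $d^{-c}\le\theta$.

For (E5), condition on the start of the window, fix $p$, and measure in units of $\lambda(x)$. Stop the martingale $M$ when it leaves $[-\theta^{0.65},\theta^{0.95}]$, when the next epoch would violate the condition on $\lambda$, or when the window ends.

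Until then, $e_p^{(j)}$ has conditional sub-exponential norm $O(1)$ and conditional variance at least $2f(\tilde x)/B=\Omega^*(1)$. So the largest increment has $L^2$ norm $O^*(\theta)$. By optional stopping, $M$ exits at the lower end with probability $O^*(\theta^{0.3})$.

The stopped value has second moment $O^*(\theta^{1.3})$. The last unit of time in the window contains $\Omega^*(1/\theta)$ epochs with $w_j\ge\theta/4$, so $\sum_jw_j^2=\Omega^*(\theta)$. The second moment equals the expected sum of conditional variances. Hence $M$ runs through all epochs with probability $O^*(\theta^{0.3})$.

If the condition on $\lambda$ holds and $\max_mM_m\le\theta^{0.95}$, one of these two events occurs. The same argument applies to $-M$. Summing over windows and coordinates gives failure probability $O^*(\theta^{0.3-1/6})=O^*(\theta^{2/15})$. ∎

The rest of the proof of Theorem 1 is deterministic, on the event of Lemma 5.

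### Descent and Entry

Since $\mathcal H_k$ gives a best $k$-sparse approximation, one step moves $x$ by at most $2\eta\sqrt{2k}\,\|v\|_\infty$. Induction with (E1) and (E4) gives $\|v\|_\infty\le2\|\tilde\mu\|_\infty$ throughout an epoch, and therefore

$$x-\tilde x=O^*(\theta\|\tilde\mu\|_\infty),\qquad v-\tilde\mu=O^*(\theta\|\tilde\mu\|_\infty). \tag{4}$$

Also, $\lambda(\cdot)$ and each $g_i(\cdot)$ are $\sqrt L$-Lipschitz on $k$-sparse vectors.

**Lemma 6.** *Let $x$ be $k$-sparse with $U(x)\le k$, and let $\lambda=\lambda(x)$. Then $g(x)=O^*(\lambda)$. If also $U(x)\ge-1$, then $\|x-x^*\|_1$ and $\sqrt{\epsilon f^*}$ are $O^*(\lambda)$.*

*Proof.* We have

$$\rho\|x-x^*\|^2-2\|g^*\|\|x-x^*\|\le2(f(x)-f^*)\le\lambda^2U(x).$$

Suppose $f(x)\ge f^*/2$, which holds if $U(x)\ge-1$. Since $q\le4q_0/\epsilon$, we get $\epsilon f^*=O^*(\lambda^2)$, and hence $\|g^*\|=O^*(\lambda)$. The display then gives $\|x-x^*\|=O^*(\lambda)$, and all claims follow.

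If $f(x)<f^*/2$, the first inequality gives $f^*\le\|g^*\|^2/\rho$. Thus $1/\epsilon\le P/\rho$ and $q=O^*(1)$. By Cauchy–Schwarz, $|g_i(x)|\le\sqrt{2f(x)}=\sqrt q\,\lambda$. ∎

**Lemma 7.** *Let a block of duration $\bar h$ start at $x$, with $U(x)\le k$, and end at $x'$. Write $g=g(x)$ and $\lambda=\lambda(x)$. All iterates in the block are within $O^*(h\lambda)$ of $x$, and*

$$x'=x-Dg+O^*(h^2\lambda).$$

*Here $D$ is diagonal with entries in $[0,\bar h]$, and it vanishes outside $\mathrm{supp}(x)\cup\mathrm{supp}(x')$. Also $D_{ii}=\bar h$ if $i$ is in the support throughout the block. With $A=g^\top Dg/\lambda^2$,*

$$\frac{f(x')}{f(x)}=1+\frac{-2A+O^*(h^2)}q,\qquad U(x')\le U(x)-2A+O^*(h^2). \tag{5}$$

*Proof.* By Lemma 6, (3), (4) and induction over epochs, $v=O^*(\lambda)$ and the iterates move by $O^*(h\lambda)$. In epoch $j$, therefore,

$$v=\alpha_jg+\sqrt{\chi_j}\,\lambda Z^{(j)}+O^*(h\lambda).$$

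By (E3), $\eta\sum_t(v_t-g)=O^*(h^2\lambda)$ over every interval of steps in the block. The at most two incomplete epochs contribute only $O^*(\theta\lambda)$.

A coordinate is removed only in favor of an entrant, whose magnitude is at most $\eta\|v\|_\infty$. So its magnitude just before removal is $O^*(\theta\lambda)$.

Fix $i$. Any stay in the support that both begins and ends inside the block contributes zero to $x_i'-x_i$. At most two other stays remain, an initial one and a final one. Let $D_{ii}$ be their total duration. During them, $x_i$ changes by $-\eta v_i$ at each step, apart from one possible removal. This gives the formula for $x'$.

Expanding the quadratic gives $f(x')-f(x)=-g^\top Dg+O^*(h^2\lambda^2)$. Since $f(x)=q\lambda^2/2$, (5) follows. ∎

Summed over all blocks of the run, the errors $O^*(h^2)$ amount to $O^*(\theta^{1/6})$.

A coordinate that enters the support is called *earned* if it belongs to the current set $W$, and a *placeholder* otherwise. It keeps this label until it leaves.

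**Lemma 8.** *Start from $0$, and suppose every block so far began with $-1\le U\le k$. Then:*

*(i) after each step the support has exactly $k$ entries, each of magnitude at least $0.97\eta\lambda(\tilde x)$;*

*(ii) an earned coordinate has $|g_i(\tilde x)|\ge0.9\lambda(\tilde x)$ in the epoch in which it enters;*

*(iii) no placeholder in the support is close to another one or to an element of $V$.*

*Proof.* Write $\lambda=\lambda(\tilde x)$. Suppose $i\notin V$ has no neighbor in $V\cup\mathrm{supp}(\tilde x)$, except possibly itself. Lemmas 6 and 7 give

$$|g_i(\tilde x)-\tilde x_i|\le|g_i^*|+\theta\|\tilde x-x^*\|_1=O^*(\theta\lambda). \tag{6}$$

So for $i\notin W$, (3) and (4) give $v_i=\sqrt\chi\lambda Z_i+O^*(\theta\lambda)$.

By Lemma 4(b) and (c), at every step at least $k$ coordinates outside both $W$ and the current support have $|Z_i|\ge1-\gamma$. Every retained entry therefore has magnitude at least $\eta\lambda(\sqrt\chi(1-\gamma)-O^*(\theta))$. This proves (i), and shows that an entering placeholder has $|Z_i|\ge1-2\gamma$.

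For $i\in W$, we have

$$|v_i|\le1.01|g_i(\tilde x)|+0.02\lambda, \tag{7}$$

which with (i) proves (ii).

Placeholders that entered in the same epoch are not close, by Lemma 4(d). If they entered in different epochs, the older one was in $\mathrm{supp}(\tilde x)$ when the newer one entered from outside $W$. The definition of $W$ also excludes closeness to $V$. ∎

The next potential counts earned coordinates, with a weight that is zero at entry and approaches one as the gradient vanishes:

$$Q=\sum_{i\text{ earned, in the support}}\Big(1-\frac{4g_i(x)^2}{\lambda(x)^2}\Big)_+.$$

**Lemma 9.** *Under the hypothesis of Lemma 8, $Q+4LU$ increases by at most $O^*(h^2)$ in a block.*

*Proof.* Use the notation of Lemma 7, and let $g'=g(x')$. By Lemma 8(ii), earned coordinates that entered during the block contribute zero at its end. Let $F$ be the set of earned coordinates present throughout.

By (5), $\lambda(x')^2\le(1+O^*(h^2))\lambda^2$. Hence the increase of $Q$ is at most

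$$\frac4{\lambda^2}\sum_{i\in F}(g_i^2-g_i'^2)_++O^*(h^2)\le\frac8{\lambda^2}\|g_F\|\,\|(g'-g)_F\|+O^*(h^2).$$

Assumption 1(i) gives $\|(g'-g)_F\|\le L\|Dg\|+O^*(h^2\lambda)$. Moreover, $\|g_F\|^2\le g^\top Dg/\bar h$ and $\|Dg\|^2\le\bar h\,g^\top Dg$. So $Q$ increases by at most $8LA+O^*(h^2)$. Now add $4L$ times the second part of (5). ∎

### Progress in One Stage

Put $\omega=\theta^{1/12}$ and $\varphi(t)=(40t-\rho t^2)_+$.

**Lemma 10.** *Suppose $-1\le U\le k$ at all block boundaries through the end of stage $s$, and $Q<k/4$ at the block boundaries of stage $s$. Then some block boundary $x$ in stage $s$ satisfies, with $\lambda=\lambda(x)$,*

$$\frac{2(f(x)-f^*)}{\lambda^2}\le\sum_i\varphi\Big(\frac{|x_i^*|}\lambda\Big)+O^*(\omega). \tag{8}$$

*Proof.* **Step 1: three quiet windows.** By (5), the values $A$ in the stage sum to $O^*(1)$. There are $\Omega^*(\theta^{-1/6})$ windows, so some three consecutive windows have $\sum A=O^*(\omega^2)$. Let $x$ be their starting point, and write $g=g(x)$ and $\lambda=\lambda(x)$. We work inside these windows.

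They contain $O^*(1/h)$ blocks and last $O^*(1)$. By (5), $\lambda(\cdot)=(1+O^*(\omega^2))\lambda$ there. Now use Lemma 7, the bound $\|Dg\|^2\le\bar h\,g^\top Dg$ in each block, and Cauchy–Schwarz. They show that

$$\text{every iterate is }x+O^*(\omega\lambda),\quad\text{and its gradient is }g+O^*(\omega\lambda). \tag{9}$$

Summing Lemma 7 over one window then shows that

$$g_i=O^*(\omega\lambda)\quad\text{if $i$ is in the support for a whole window.} \tag{10}$$

**Step 2: the support changes in the middle window.** Suppose it does not. By (9) and (10), each earned coordinate contributes at least $1/2$ to $Q$ at the start of that window. So fewer than $k/2$ coordinates are earned, and more than $k/2$ are placeholders.

By Lemma 8(iii), each earned coordinate is a neighbor of at most one placeholder. Hence some placeholder $p\notin V$ has no other neighbor in the support or in $V$. Thus (6) holds for $p$ throughout the window.

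Let $X_t$ be the value of coordinate $p$ after $t$ steps of the window. By Lemma 8(i), $|X_t|\ge0.9\eta\lambda$. Since $p\in W$, (4), (6) and (7) give $|v_p|\le1.01|X_t|+0.03\lambda$. So $X_t$ never changes sign.

On the other hand, (4) and (6) give, in epoch $j$,

$$X_{t+1}=(1-\eta)X_t-\eta e_p^{(j)}+O^*(\eta\theta\lambda).$$

Here $X_0=O^*(\lambda)$ by Lemma 6, because $x_p^*=0$. Also $(1-\eta)^T\le\theta$. At the end of the $m$th epoch, therefore,

$$(1-\eta)^{T-t}X_t=-M_m+O^*(\theta\lambda).$$

By (E5), the right side takes both signs. This is a contradiction.

**Step 3: $\|g\|_\infty\le20\lambda$.** By (3), (4) and (9), at every step and for every $i$,

$$|v_i-g_i|\le0.02|g_i|+1.2\lambda. \tag{11}$$

Call $i$ *steep* if $|g_i|\ge15\lambda$. Then $v_i$ has the sign of $g_i$, and $|v_i|\ge0.9|g_i|$. By (9), a steep coordinate cannot stay in the support for time $\sqrt\omega$.

Suppose a steep coordinate $i$ enters during the first two windows. When it is removed, it has accumulated at least two updates, counting the one at the removal step. Its magnitude before thresholding is thus at least $1.8\eta|g_i|$. An entrant $l$ at that step has $|v_l|\ge1.8|g_i|$, so $|g_l|\ge1.5|g_i|$ by (11).

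Repeat the argument with $l$. After $O(\log P)$ repetitions, which take total time less than $1$, we contradict $g=O^*(\lambda)$. So no steep coordinate enters during the first two windows.

Now suppose $|g_i|>20\lambda$ for some $i$. Then $i$ is outside the support throughout the middle window. By Step 2, some $l$ enters during that window, and it must have $|v_l|\ge|v_i|\ge18\lambda$. By (11), $l$ is steep, a contradiction.

**Step 4: comparison with $x^*$.** Restricted strong convexity gives

$$2(f(x)-f^*)\le\sum_i\big[2g_i(x_i-x_i^*)-\rho(x_i-x_i^*)^2\big].$$

At most $2k$ terms are nonzero, and $x-x^*=O^*(\lambda)$. If $i$ is in the support throughout the three windows, its term is at most $O^*(\omega\lambda^2)$ by (10). Otherwise $x_i=O^*(\omega\lambda)$ by (9), and Step 3 bounds its term by

$$40\lambda|x_i^*|-\rho|x_i^*|^2+O^*(\omega\lambda^2).$$

This proves (8). ∎

### Guarantee of Convergence

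*Proof of Theorem 1.* Let $U_s$ be the value of $U$ at the start of stage $s$. Between stages, $U$ doubles and $Q$ does not increase.

Suppose $U<-1$ at some block boundary. By (5), $U<-1/2$ at the end of that stage, so $U<-1$ at the start of the next. Repeating this gives $f(\hat x)<f^*$. We may therefore assume that $U\ge-1$ at all block boundaries.

We prove by induction on $s$ that

$$\sum_{r\le s}(U_r)_+\le\frac k{32L}. \tag{12}$$

For $s=0$, this follows from $U_0=q_0\log(f(0)/f^*)$.

Assume (12) through stage $s$. By (5), $U\le k$ at all block boundaries of that stage. Lemma 9 gives $Q+4LU\le k/8+1$. Thus $Q\le k/8+5L<k/4$, and Lemma 10 applies.

Let $x$ be the point it provides. Put $\lambda_s=\lambda(x)$ and $\Gamma_s=\sum_i\varphi(|x_i^*|/\lambda_s)$. Since $\varphi\le400/\rho$, (8) gives

$$q_s\big(1-f^*/f(x)\big)\le\Gamma_s+O^*(\omega)\le401k^*/\rho\le q_s/2.$$

Hence $f^*/2\le f(x)\le2f^*$, and $U(x)\le q_s(f(x)/f^*-1)\le2\Gamma_s+O^*(\omega)$. By (5),

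$$U\le2\Gamma_s+O^*(\omega)\quad\text{at the end of stage }s. \tag{13}$$

It remains to sum over stages. Fix $i\in\mathrm{supp}(x^*)$ and let $t_r=|x_i^*|\sqrt{q_r/f^*}$. This is a geometric sequence with ratio $\sqrt2$, and $t_r/2\le|x_i^*|/\lambda_r\le t_r$. We have $\varphi(t)\le40t$, and $\varphi$ vanishes for $t\ge40/\rho$. So

$$\sum_{r\le s}\varphi\Big(\frac{|x_i^*|}{\lambda_r}\Big)\le40\sum_{r:\,t_r\le80/\rho}t_r\le\frac{11000}\rho.$$

This bound does not depend on the number of stages. With (13), it gives

$$\sum_{r\le s+1}(U_r)_+\le\frac{k^*}\rho\Big(1001\log\frac{f(0)}{f^*}+44000\Big)+1\le\frac k{32L}$$

for a large absolute $C_0$. This completes the induction.

Finally, (13) at $s=S$ gives $\log(f(\hat x)/f^*)\le801k^*/(\rho q_S)\le\epsilon/2$. Therefore $f(\hat x)\le(1+\epsilon)f^*$. ∎

### The Lower Bounds

Both instances use the following construction. Take disjoint sets $K_j$ of sizes $m_j\ge3$, with normalized indicator vectors $u_j$. Let $\Sigma$ act as a given matrix $H$ in the basis $(u_j)$. On zero-sum vectors supported on $K_j$, let it act as the scalar $(m_j-H_{jj})/(m_j-1)$. On all other coordinates, let it act as the identity.

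Then $\Sigma$ has unit diagonal. Its other nonzero entries are $(H_{jj}-1)/(m_j-1)$ within $K_j$, and $H_{jl}/\sqrt{m_jm_l}$ between sets. Let $y$ be $\langle a,x^*\rangle$ plus independent Gaussian noise of variance $x^{*\top}\Sigma x^*$. Then $g^*=0$ and $f(0)=2f^*$. For both choices of $H$ below, the spectrum of $\Sigma$ lies in $[\rho,2]$, and we may take $\nu=1/2$.

*Proof of Theorem 2.* Take sets of sizes $k^*/2$, $k^*/2$ and $k-k^*/2$, and put

$$H=2\rho\begin{pmatrix}2&-1&0\\-1&2&1\\0&1&2\end{pmatrix},\qquad x^*=2u_1+u_2,\qquad\bar x=\tfrac32u_1+\tfrac12u_3.$$

Let $K=K_1\cup K_3$, so $|K|=k$. For every scalar $\pi$,

$$g(\pi\bar x)=-4\rho(1-\pi)\bar x-2\rho\pi u_2.$$

So $\bar x$ minimizes $f$ among vectors supported on $K$. We have $f^*=6\rho$ and $f(\bar x)=7\rho$. It suffices to show that the support stays in $K$. Note that the entries of $\bar x$ on $K$ are at least $1/(2\sqrt k)$, and the spectrum of $\Sigma_{KK}$ lies in $[4\rho,3/2]$.

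(i) We allow gradient errors $\zeta_t$ with $\|\zeta_t\|_\infty\le\rho/(5k)$. Put $\pi_0=0$ and $\pi_{t+1}=\pi_t+4\rho\eta_t(1-\pi_t)$. We claim that $x_t$ is supported on $K$ and that $\|x_t-\pi_t\bar x\|\le\pi_t/(20\sqrt k)$.

Assume this at step $t$. On $K$, the vector before thresholding differs from $\pi_{t+1}\bar x$ in norm by at most

$$(1-4\rho\eta_t)\frac{\pi_t}{20\sqrt k}+\frac{\eta_t\rho}{5\sqrt k}=\frac{\pi_{t+1}}{20\sqrt k}.$$

Its entries on $K$ are therefore at least $0.45\pi_{t+1}/\sqrt k$. Since $\pi_{t+1}\ge\max\{\pi_t,4\rho\eta_t\}$, its entries off $K$ have magnitude at most

$$\eta_t\Big(2\rho\pi_t\sqrt{2/k^*}+\frac{\pi_t}{10\sqrt k}+\frac\rho{5k}\Big)\le\frac{0.39\,\pi_{t+1}}{\sqrt k}.$$

So $\mathcal H_k$ selects $K$, which proves the claim.

(ii) Events (E1) and (E4), and hence (4), hold for the exact anchor by the same proofs. Along the trajectory in (i), the anchor is $O(1)$, so $v_t-g(x_t)=O^*(\theta)$. Since $\eta\le\theta\le P^{-C}$, the induction in (i) applies.

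(iii) Stop the run when the support first differs from $K$ or $\|x_t-\bar x\|>1/(4\sqrt k)$. Until then, (3) and (4) give $v_t=O(1)$ and $v_t-g(x_t)=e^{(j)}+O^*(\theta)$.

Given lengths satisfying (E1), the stopped martingale $\sum_j\eta N_je_K^{(j)}$ has second moment $O^*(\theta^2J)=O^*(\theta^{5/6})$. By Doob's inequality, all partial sums of $\eta_t(v_t-g(x_t))_K$ are $O^*(\theta^{1/3})$, except with probability $O^*(\theta^{1/6})$.

On $K$, the update before thresholding sends $x_t-\bar x$ to

$$(I-\eta_t\Sigma_{KK})(x_t-\bar x)-\eta_t(v_t-g(x_t))_K.$$

Summation by parts in an eigenbasis of $\Sigma_{KK}$ shows that this is $O^*(\theta^{1/3})$. Entries off $K$ are $O(\theta)$. So the run is never stopped. ∎

*Proof of Theorem 3.* Take sets of sizes $k^*$ and $k$, and put

$$H=\begin{pmatrix}3\rho&\sqrt\rho\\\sqrt\rho&1\end{pmatrix},\qquad x^*=u_1,\qquad\tau=\sqrt{\rho/k}.$$

Then $f^*=3\rho/2$, while $f\ge5\rho/2$ on vectors supported on $K_2$. We show by induction that every iterate is supported on $K_2$, with entries in $[0,2\tau]$.

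At such a point, $f\le3\rho$ and $g_i=x_i-\tau$ on $K_2$. Elsewhere, $|g_i|\le3\rho/\sqrt{k^*}\le\tau/4$, because $k\le k^*/(144\rho)$. Also $\lambda\le\sqrt{6\rho/q_0}\le\tau/100$. By (3) and (4), $\|v-g(x)\|_\infty\le\tau/4$.

Before thresholding, the entries on $K_2$ therefore lie in $[3\eta\tau/4,2\tau]$. All other entries have magnitude at most $\eta\tau/2$. So $\mathcal H_k$ selects $K_2$. ∎

## Conclusion

For high-dimensional Gaussian least squares, the sampling error in the anchor of SCSG-HT lowers the sparsity needed by hard thresholding from order $\kappa^2k^*$ to order $\kappa k^*$. The batch size sets a threshold for entering the support, so it affects which solution is found as well as how accurately it is computed.

The result is theoretical. It needs very small steps and a dimension that is a large polynomial in $k$, and it does not establish that this mechanism caused the experimental gains of Liang et al. (2020). It remains open whether the effect persists at steps of order $1/L$, in moderate dimension, or for losses such as the logistic loss.
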